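\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Analysis of Multilevel and Unbiased Particle Filters
for Marked Point Process Observations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we revisit the results of Alvarez, Jasra and Ruzayqat on filtering
a diffusion from marked point process data. Their main result is that a coupled
particle filter with $N$ particles and time step $\Delta$ has mean square error
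(MSE) $\mathcal{O}(\Delta^{1/2}/N)$ and bias $\mathcal{O}(\Delta^{1/4}/N)$. We prove
this, under the same assumptions, from a first-moment recursion, the law of total
variance and an identity for ratios. The same lemmas show that the associated
randomized estimator is unbiased with finite variance. We also recover the
multilevel cost $\mathcal{O}(\epsilon^{-2.5})$ for an MSE of
$\mathcal{O}(\epsilon^2)$. That statement needs, in addition, weak order one for the
Euler scheme with Lipschitz coefficients. The original article quotes this rate
without proof, and we establish it separately.\\
\noindent\textbf{MSC classes}: 60G35, 60G55, 65C05, 65C30
\end{abstract}

\section{Introduction}

Event data are often modeled by letting a hidden diffusion govern both the rate of
the events and the marks attached to them. The conditional law of the diffusion given
the data is seldom tractable, so one discretizes time and runs a particle filter; see
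\cite{delm}. The multilevel particle filter (MLPF) of \cite{mlpf} lowers the cost by
coupling filters with consecutive step sizes, in the spirit of \cite{giles}. The
unbiased particle filter (UPF) of \cite{ub} adds the randomization of \cite{rhee} to
remove the discretization error. Alvarez, Jasra and Ruzayqat \cite{ajr} develop both
methods for marked point processes. Their guarantees rest upon an MSE bound and a
bias bound for the coupled particle filter (CPF).

The proofs known to us begin with the normalized particle measures. In \cite{ajr} the
error is split into a martingale and a non-linear remainder, which is controlled with
moments of order up to eight; for the rest of the argument the reader is referred to
\cite{jyh}. For regularly spaced data, the analysis in \cite{mlpf} involves the total
variation distance between levels and a smoothing property of the transition kernels.
The closest work to ours is \cite{nc}, which bounds the variance of the difference of
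two coupled normalizing constant estimates, by deducing it from the normalized bounds
of \cite{mlpf}.

We proceed in the opposite order. The unnormalized particle measures evolve linearly
in conditional mean \cite[Section 7.4]{delm}, so there is no remainder, and the
variance of their difference is controlled by a first moment of the distance between
paired particles. We normalize once, at the end, with an identity familiar from
self-normalized importance sampling (e.g.~\cite{agapiou}). That the probability of
decoupling at a resampling step is governed by the strong error is an idea from
\cite{mlpf}. Our contributions are the following.
\begin{itemize}
\item We prove the main results, \cite[Propositions 3.1--3.3]{ajr}, from three short
lemmas. No moment above the second, no weak error estimate and no earlier theorem on
particle filters is used, and neither is ellipticity.
\item We deduce the cost $\mathcal{O}(\epsilon^{-2.5})$ of the MLPF.
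\item So that the cost bound is unconditional, we prove the weak error estimate that
is quoted in \cite[Proposition 2.1]{ajr}. This part involves no particles and has no
counterpart in the argument of \cite{ajr}.
\end{itemize}

Section \ref{sec:model} recalls the model and the algorithms, and Section
\ref{sec:math} states the results. Appendix \ref{app:main} contains the new proof.
Appendix \ref{app:weak} treats the weak error; a reader who accepts that estimate, as
\cite{ajr} does, needs only Appendix \ref{app:main}.

\section{Modeling and Algorithms}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the supremum norm. The
bounded Lipschitz functions on $\R^d$ form the space $\BL$, with norm
$\|f\|_{\BL}=\|f\|+\|f\|_{\mathrm{Lip}}$. The $\mathbb{L}_q$-norm of a random
variable, or of a function on $\R^d$, is $\|\cdot\|_q$. The constants
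$0<c\le C<\infty$ may change at each appearance. They may depend on the model, the
data and the horizon $t$, but never on the level, the number of particles or the test
function.

\subsection{Model}

The hidden process is
$$
dX_s=b(X_s)ds+\sigma(X_s)dW_s,\qquad X_0=x_*\in\R^d,
$$
with $W$ a standard $d$-dimensional Brownian motion. Events occur with intensity
$\lambda(X_s)$, where $\lambda:\R^d\to[\underline c,\overline c]\subset(0,\infty)$,
and an event at time $s$ carries a mark with density $g(X_s,\cdot)$. The event times
$0<s_1<s_2<\cdots$, finitely many in any bounded interval, and the marks $y_{s_k}$
are fixed. The assumptions are those of \cite{ajr}.
\begin{itemize}
\item[(\textbf{D1})] The entries of $b$ and $\sigma$ belong to $\BL$, and
$a=\sigma\sigma^*$ is uniformly elliptic.
\item[(\textbf{D2})] $\lambda\in\BL$, and $g(\cdot,y)\in\BL$ for each $y$.
\item[(\textbf{D3})] $\inf_x g(x,y)>0$ for each $y$.
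\end{itemize}
The filter at time $t\in\N$ is $\pi_t(\varphi)=\gamma_t(\varphi)/\gamma_t(1)$, where
$$
\gamma_t(\varphi)=\E\Big[\varphi(X_t)\Big(\prod_{s_k\le t}
g(X_{s_k},y_{s_k})\lambda(X_{s_k})\Big)\exp\Big\{-\int_0^t\lambda(X_s)ds\Big\}\Big].
$$

\subsection{Discretization}

For $l\in\N_0$ put $\Delta_l=2^{-l}$. The Euler scheme is given on the grid
$\Delta_l\N_0$ by
$$
U_{s+\Delta_l}=U_s+b(U_s)\Delta_l+\sigma(U_s)(W_{s+\Delta_l}-W_s),
$$
and elsewhere by linear interpolation. A \emph{move} from $x$, at level $l$ and time
$p\in\N$, runs this scheme on $[p-1,p]$ with $U_{p-1}=x$. It returns the endpoint
$X=U_p$ and the weight
\begin{equation}\label{eq:G}
G=\Big(\prod_{p-1<s_k\le p}g(U_{s_k},y_{s_k})\lambda(U_{s_k})\Big)
\exp\Big\{-\Delta_l\sum_{k=1}^{1/\Delta_l}\lambda(U_{p-1+k\Delta_l})\Big\}.
\end{equation}
(Both right and left Riemann sums appear in \cite{ajr}; our proofs cover either.) Set
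$$
Q_p^lf(x)=\E[Gf(X)],\qquad \gamma_p^l(f)=Q_1^l\cdots Q_p^lf(x_*),\qquad
\pi_p^l(f)=\gamma_p^l(f)/\gamma_p^l(1),
$$
with $\gamma_0^l(f)=f(x_*)$.

\begin{prop}\label{prop:weak}
Under (D1-3), each $t\in\N$ admits a constant $C$ with
$|\pi_t^l(\varphi)-\pi_t(\varphi)|\le C\|\varphi\|_{\BL}\Delta_l$ for all
$l\in\N_0$ and $\varphi\in\BL$.
\end{prop}

The first-order theorems that we know of, such as those in \cite{kloeden,talay},
require smoother coefficients, and the results of \cite{km,mp} for H\"older
coefficients give at most order $1/2$ under (D1). We therefore give a proof in
Appendix \ref{app:weak}. The proposition is used only in Corollary \ref{cor:cost}.

\subsection{Filtering}

\subsubsection{Particle and Coupled Particle Filter}

Let $l,N\in\N$, and let bars indicate level $l-1$. A \emph{coupled move} from
$(x,\bar x)$ consists of a level $l$ move from $x$ and a level $l-1$ move from
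$\bar x$, driven by one Brownian path. It returns $(G,X,\bar G,\bar X)$. The CPF
generates $(G_p^i,X_p^i,\bar G_p^i,\bar X_p^i)_{i\le N}$ as follows.
\begin{enumerate}
\item At time $1$, make $N$ independent coupled moves from $(x_*,x_*)$.
\item Given the history $\cF_p$ up to time $p$, put $w_p^j=G_p^j/\sum_kG_p^k$ and
$\bar w_p^j=\bar G_p^j/\sum_k\bar G_p^k$. Take any law for a pair of indices
$(I,\bar I)$ with marginals $w_p,\bar w_p$ and with
$\PP(I=\bar I=j\,|\,\cF_p)=w_p^j\wedge\bar w_p^j$ for all $j$. Independently for each
$i\le N$, draw such a pair and make a coupled move at time $p+1$ from
$(X_p^I,\bar X_p^{\bar I})$.
\end{enumerate}
Each half of this system is an ordinary particle filter (PF). With
$\mu_p^N(f)=N^{-1}\sum_iG_p^if(X_p^i)$, and $\bar\mu_p^N$ defined likewise, the
estimator of $[\pi_t^l-\pi_t^{l-1}](\varphi)$ is
\begin{equation}\label{eq:cpf}
[\pi_t^l-\pi_t^{l-1}]^N(\varphi)=\frac{\mu_t^N(\varphi)}{\mu_t^N(1)}
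-\frac{\bar\mu_t^N(\varphi)}{\bar\mu_t^N(1)}.
\end{equation}
For $l=0$ we run a single PF, drop the barred term and set $\pi_t^{-1}=0$.

\subsubsection{Multilevel Particle Filter}

The MLPF makes independent runs at the levels $0,\dots,L$ and returns
$$
\pi_t^{L,ML}(\varphi)=\sum_{l=0}^L[\pi_t^l-\pi_t^{l-1}]^{N_l}(\varphi).
$$
Its cost per unit time is $\sum_{l=0}^LN_l/\Delta_l$.

\subsubsection{Unbiased Particle Filter}

Here we take the sample sizes $N_j=N_02^j$ used in \cite{ajr,ub}, with $N_{-1}=0$.
At level $l$, make independent runs with $N_k-N_{k-1}$ particles, $k=0,1,\dots$. Let
$H_{l,j}$ be the right side of \eqref{eq:cpf} with $\mu_t^N$ replaced by the pooled
measure
\begin{equation}\label{eq:pool}
\sum_{k=0}^j\frac{N_k-N_{k-1}}{N_j}\,\mu_t^{N_k-N_{k-1}},
\end{equation}
and likewise for $\bar\mu_t^N$. Put $\Xi_{l,j}=H_{l,j}-H_{l,j-1}$, with
$H_{l,-1}=0$. The UPF draws $(L,J)$, independently of the runs, from a positive mass
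function $\PP_L(l)\PP_J(j|l)$ on $\N_0^2$ and returns
\begin{equation}\label{eq:upf}
\frac{\Xi_{L,J}}{\PP_L(L)\PP_J(J|L)}.
\end{equation}
Its cost per unit time, $N_J/\Delta_L$, is almost surely finite.

\section{Mathematical Analysis}\label{sec:math}

The propositions are numbered as in \cite{ajr}. Denote the error of the CPF by
$$
\mathcal{E}_l^N(\varphi)=[\pi_t^l-\pi_t^{l-1}]^N(\varphi)
-[\pi_t^l-\pi_t^{l-1}](\varphi).
$$

\begin{prop}\label{prop:mse}
Under (D1-3), each $t\in\N$ admits a constant $C$ such that, for all $l,N\in\N$ and
$\varphi\in\BL$,
$$
\E[\mathcal{E}_l^N(\varphi)^2]\le\frac{C\|\varphi\|_{\BL}^2\Delta_l^{1/2}}{N}.
$$
\end{prop}

\begin{prop}\label{prop:bias}
Under (D1-3), each $t\in\N$ admits a constant $C$ such that, for all $l,N\in\N$ and
$\varphi\in\BL$,
$$
\big|\E[\mathcal{E}_l^N(\varphi)]\big|\le\frac{C\|\varphi\|_{\BL}\Delta_l^{1/4}}{N}.
$$
\end{prop}

These two bounds determine the cost of the MLPF.

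\begin{cor}\label{cor:cost}
Assume (D1-3) and let $t\in\N$, $\varphi\in\BL$, $\epsilon\in(0,1)$. Choose $L$ with
$\epsilon/2<\Delta_L\le\epsilon$ and
$N_l=\lceil\epsilon^{-9/4}\Delta_l^{3/4}\rceil$. Then
$$
\E[(\pi_t^{L,ML}(\varphi)-\pi_t(\varphi))^2]\le C\|\varphi\|_{\BL}^2\epsilon^2
$$
at a cost of $\mathcal{O}(\epsilon^{-2.5})$. A PF at level $L$ with
$\lceil\epsilon^{-2}\rceil$ particles obeys the same bound at a cost of
$\mathcal{O}(\epsilon^{-3})$.
\end{cor}

This allocation is the one in \cite{nc}. The prefactor $\epsilon^{-2.5}$ printed for
$N_l$ in \cite{ajr} should be read as $\epsilon^{-9/4}$, since it would otherwise
give a cost of order $\epsilon^{-2.75}$.

\begin{prop}\label{prop:ub}
Assume (D1-3) and let $t\in\N$, $\varphi\in\BL$. If
\begin{equation}\label{eq:cond}
\sum_{l,j\ge0}\frac{\Delta_l^{1/2}2^{-j}}{\PP_L(l)\PP_J(j|l)}<\infty,
\end{equation}
then \eqref{eq:upf} has mean $\pi_t(\varphi)$ and finite variance. One may take
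$\PP_L(l)\propto\Delta_l^{1/2}(l+1)\log^2(l+2)$ and
$\PP_J(j|l)\propto2^{-j}(j+1)\log^2(j+2)$.
\end{prop}

\appendix

\section{Mathematical Proofs}\label{app:main}

\subsection{Notations}

Fix $t,l,N\in\N$; all times are at most $t$. By homogeneity assume
$\|\varphi\|_{\BL}\le1$. Put
$$
\delta=\Delta_l^{1/2},\qquad \varrho(x,\bar x)=\delta+(1\wedge|x-\bar x|)\le2.
$$

The only outside input consists of two textbook estimates for bounded Lipschitz
coefficients (see \cite[Sections 4.5 and 10.2]{kloeden}). If superscripts denote
starting points and one Brownian motion is used throughout, then for $s,s'\le t$ and
all $x,x'$
\begin{equation}\label{eq:strong}
\E|X_s^x-X_{s'}^{x'}|\le C(|x-x'|+|s-s'|^{1/2}),\qquad
\E|U_s^x-X_s^x|\le C\Delta_l^{1/2}.
\end{equation}
The second is usually stated on the grid, and the first extends it to the linear
interpolation. They imply that a coupled move from $(x,\bar x)$ satisfies
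\begin{equation}\label{eq:move}
c\le G,\bar G\le C,\qquad
\E\big[|G-\bar G|+\varrho(X,\bar X)\big]\le C\varrho(x,\bar x).
\end{equation}
Indeed, the bounds on the weights come from (D2-3). By \eqref{eq:strong},
$\E|U_s-\bar U_{s'}|\le C(\delta+|x-\bar x|)$ whenever $|s-s'|\le\Delta_l$. Compare
the finitely many bounded factors of \eqref{eq:G} one at a time, matching each term
of the fine Riemann sum with half a term of the coarse one. By (D2), the expectation
in \eqref{eq:move} is at most $C(\delta+|x-\bar x|)$. It is also at most $C$, which
gives \eqref{eq:move}.

Call two measurable functions $(f,\bar f)$ \emph{close} if they are bounded by $C$
and $|f(x)-\bar f(\bar x)|\le C\varrho(x,\bar x)$ for all $x,\bar x$. Examples are
$(\varphi,\varphi)$ and $(1,1)$. For a close pair,
\begin{equation}\label{eq:close}
|Gf(X)-\bar G\bar f(\bar X)|\le C\big\{|G-\bar G|+\varrho(X,\bar X)\big\},
\end{equation}
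so $(Q_p^lf,Q_p^{l-1}\bar f)$ is again close, by \eqref{eq:move}.

Call two random variables $(A,\bar A)$ an \emph{$N$-approximation} of two numbers
$(\alpha,\bar\alpha)$ if all four are bounded by $C$ and the errors $e_A=A-\alpha$,
$\bar e_A=\bar A-\bar\alpha$ satisfy
$$
|\alpha-\bar\alpha|\le C\delta,\qquad
\|e_A\|_2+\|\bar e_A\|_2\le\frac{C}{\sqrt N},\qquad
\|e_A-\bar e_A\|_2\le C\sqrt{\frac{\delta}{N}}.
$$
It is \emph{unbiased} if $\E[e_A]=\E[\bar e_A]=0$. When these definitions appear in a
lemma, the constants of the conclusion may depend on those of the hypothesis.

\subsection{Technical Results}

\begin{lem}\label{lem:couple}
For $1\le p\le t$ and $i\le N$,
$\E[|G_p^i-\bar G_p^i|+\varrho(X_p^i,\bar X_p^i)]\le C\delta$.
\end{lem}

\begin{proof}
The expectation does not depend on $i$; call it $r_p$. By \eqref{eq:move},
$r_1\le C\delta$. As the weights lie in $[c,C]$, we have $w_p^j\le C/N$ and
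$$
2\,\PP(I\ne\bar I\,|\,\cF_p)=\sum_j|w_p^j-\bar w_p^j|
\le\frac CN\sum_j|G_p^j-\bar G_p^j|.
$$
Using \eqref{eq:move}, and then $\varrho\le2$ on the event $I\ne\bar I$,
$$
r_{p+1}\le C\,\E[\varrho(X_p^I,\bar X_p^{\bar I})]
\le C\,\E\Big[\sum_jw_p^j\varrho(X_p^j,\bar X_p^j)+\sum_j|w_p^j-\bar w_p^j|\Big]
\le Cr_p,
$$
and the result follows by induction.
\end{proof}

Define the unnormalized particle measures by $\gamma_0^N(f)=f(x_*)$ and
$$
\gamma_p^N(f)=Z_{p-1}\,\mu_p^N(f),\qquad Z_p=\prod_{k=1}^p\mu_k^N(1)\in[c,C],
$$
and similarly with bars. Note that $\gamma_p^N(1)=Z_p$.

\begin{lem}\label{lem:linear}
If $0\le p\le t$ and $(f,\bar f)$ is close, then
$(\gamma_p^N(f),\bar\gamma_p^N(\bar f))$ is an unbiased $N$-approximation of
$(\gamma_p^l(f),\gamma_p^{l-1}(\bar f))$.
\end{lem}

\begin{proof}
The case $p=0$ is clear, so let $p\ge1$ and argue by induction, with $\cF_0$ trivial.
The resampled indices have the correct marginals, so
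$$
\E[\gamma_p^N(f)\,|\,\cF_{p-1}]=\gamma_{p-1}^N(Q_p^lf),
$$
and likewise with bars. This gives unbiasedness. Next,
$\gamma_p^N(f)-\bar\gamma_p^N(\bar f)$ is the average of the variables
$$
\xi^i=Z_{p-1}G_p^if(X_p^i)-\bar Z_{p-1}\bar G_p^i\bar f(\bar X_p^i),\qquad i\le N,
$$
which are i.i.d.\ given $\cF_{p-1}$. Since
$|Z_{p-1}-\bar Z_{p-1}|\le CN^{-1}\sum_{k<p}\sum_j|G_k^j-\bar G_k^j|$, Lemma
\ref{lem:couple} and \eqref{eq:close} give $\E|\xi^1|\le C\delta$. Hence
$|\gamma_p^l(f)-\gamma_p^{l-1}(\bar f)|=|\E[\xi^1]|\le C\delta$. As $\xi^1$ is
bounded, also $\E[(\xi^1)^2]\le C\delta$. The law of total variance now yields
$$
\Var\big(\gamma_p^N(f)-\bar\gamma_p^N(\bar f)\big)\le
\Var\big(\gamma_{p-1}^N(Q_p^lf)-\bar\gamma_{p-1}^N(Q_p^{l-1}\bar f)\big)
+\frac{C\delta}{N}.
$$
The pair $(Q_p^lf,Q_p^{l-1}\bar f)$ is close, so the right side is at most
$C\delta/N$ by the induction hypothesis. In the same way
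$\Var(\gamma_p^N(f))\le\Var(\gamma_{p-1}^N(Q_p^lf))+C/N\le C/N$, and likewise with
bars.
\end{proof}

\begin{lem}\label{lem:ratio}
Let $(A,\bar A)$ and $(B,\bar B)$ be $N$-approximations of $(\alpha,\bar\alpha)$ and
$(\beta,\bar\beta)$, with $B,\bar B,\beta,\bar\beta\ge c$. Then
$(A/B,\bar A/\bar B)$ is an $N$-approximation of
$(\alpha/\beta,\bar\alpha/\bar\beta)$. If the two given approximations are unbiased,
the errors $e,\bar e$ of the ratios satisfy $|\E[e-\bar e]|\le C\sqrt\delta/N$.
\end{lem}

\begin{proof}
Put $r=\alpha/\beta$ and $\bar r=\bar\alpha/\bar\beta$. Then $r,\bar r,e,\bar e$ are
bounded, $|r-\bar r|\le C\delta$, and
\begin{equation}\label{eq:ratio}
Be=e_A-re_B,\qquad \bar B\bar e=\bar e_A-\bar r\bar e_B.
\end{equation}
Thus $\|e\|_2+\|\bar e\|_2\le C/\sqrt N$. Subtracting the two identities,
$$
B(e-\bar e)=(e_A-\bar e_A)-(r+\bar e)(e_B-\bar e_B)
-(r-\bar r)\bar e_B-(\beta-\bar\beta)\bar e.
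$$
Each of the four terms has $\mathbb{L}_2$-norm at most $C\sqrt{\delta/N}$, which
proves the first claim. In the unbiased case \eqref{eq:ratio} gives $\E[Be]=0$, that
is, $\E[e]=-\E[e\,e_B/\beta]$, and likewise with bars. Therefore
$$
\E[e-\bar e]=-\E\Big[(e-\bar e)\frac{e_B}{\beta}\Big]
-\E\Big[\bar e\Big(\frac{e_B}{\beta}-\frac{\bar e_B}{\bar\beta}\Big)\Big].
$$
In each product one factor has $\mathbb{L}_2$-norm at most $C\sqrt{\delta/N}$ and the
other at most $C/\sqrt N$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Propositions \ref{prop:mse} and \ref{prop:bias}]
We have $\mu_t^N(\varphi)/\mu_t^N(1)=\gamma_t^N(\varphi)/\gamma_t^N(1)$. By Lemma
\ref{lem:linear}, both parts of Lemma \ref{lem:ratio} apply to
$A=\gamma_t^N(\varphi)$, $B=\gamma_t^N(1)$ and their barred versions. For this choice
$e-\bar e=\mathcal{E}_l^N(\varphi)$.
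\end{proof}

The bounds on $\|e\|_2$ and $\|\bar e\|_2$ also show that a single PF has MSE at most
$C/N$ at every level. Level $0$ is covered as the barred half of the case $l=1$.

\begin{proof}[Proof of Corollary \ref{cor:cost}]
By independence of the levels and Propositions \ref{prop:weak}, \ref{prop:mse} and
\ref{prop:bias}, the MSE is at most a constant times
$$
\Delta_L^2+\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}
+\Big(\sum_{l=1}^L\frac{\Delta_l^{1/4}}{N_l}\Big)^2
\le C\big(\epsilon^2+\epsilon^{9/4}\Delta_L^{-1/4}+\epsilon^{9/2}\Delta_L^{-1}\big)
\le C\epsilon^2.
$$
The cost is at most
$C(\epsilon^{-9/4}\Delta_L^{-1/4}+\Delta_L^{-1})\le C\epsilon^{-5/2}$. A single PF
has MSE at most $C(\Delta_L^2+1/N)$ and cost $N/\Delta_L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ub}]
Let $f\in\{\varphi,1\}$. Since $\mu_t^N(f)=\gamma_t^N(f)/\gamma_{t-1}^N(1)$, Lemmas
\ref{lem:linear} and \ref{lem:ratio} show that $(\mu_t^N(f),\bar\mu_t^N(f))$ is an
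$N$-approximation of
$$
\big(\gamma_t^l(f)/\gamma_{t-1}^l(1),\ \gamma_t^{l-1}(f)/\gamma_{t-1}^{l-1}(1)\big).
$$
As $\sum_{k\le j}(N_k-N_{k-1})^{1/2}/N_j\le CN_j^{-1/2}$, Minkowski's inequality
shows that the pooled measures \eqref{eq:pool} give an $N_j$-approximation of the
same pair. One more use of Lemma \ref{lem:ratio} yields
$$
\big\|H_{l,j}-[\pi_t^l-\pi_t^{l-1}](\varphi)\big\|_2\le C\Delta_l^{1/4}2^{-j/2},
\qquad \big|[\pi_t^l-\pi_t^{l-1}](\varphi)\big|\le C\Delta_l^{1/2}.
$$
This includes $l=0$, by the single-level bounds. Hence
$\|\Xi_{l,j}\|_2\le C\Delta_l^{1/4}2^{-j/2}$ for all $l,j\ge0$. The second moment of
\eqref{eq:upf} is $\sum_{l,j}\E[\Xi_{l,j}^2]/\{\PP_L(l)\PP_J(j|l)\}$, which is finite
by \eqref{eq:cond}. Its mean is the absolutely convergent series
$$
\sum_{l,j\ge0}\E[\Xi_{l,j}]=\sum_{l\ge0}[\pi_t^l-\pi_t^{l-1}](\varphi)
=\lim_{l\to\infty}\pi_t^l(\varphi).
$$
The limit is $\pi_t(\varphi)$, because $\gamma_t^l(f)\to\gamma_t(f)$ by
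\eqref{eq:strong} and (D2).
\end{proof}

\section{The Weak Error}\label{app:weak}

We prove Proposition \ref{prop:weak} with the telescoping argument of \cite{talay}.
That argument normally uses four derivatives of the solution of the Kolmogorov
equation. Under (D1) three are available in a Sobolev sense, and we move the fourth
onto the density of the scheme. The density is controlled by discrete analyticity
(see \cite{blunck} for this notion) and the exponential weights of \cite{davies}.

\subsection{Notations and Classical Estimates}

Write $h=\Delta_l$, $\langle\rho,f\rangle=\int\rho f\,dx$ and $D_zf=f(\cdot+z)-f$.
Let $\phi_r$ be the $\mathcal{N}_d(0,rI)$ density, and let $\|v\|_{C^2}$ be the sum
of the supremum norms of the derivatives of $v$ of order at most two. The diffusion
killed at rate $\lambda$ has semigroup and generator
$$
P_sf(x)=\E\big[f(X_s^x)e^{-\int_0^s\lambda(X_r^x)dr}\big],\qquad
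\cL=\sum_{1\le|\alpha|\le2}c_\alpha\partial^\alpha-\lambda,
$$
where the $c_\alpha\in\BL$ are formed from $b$ and $a/2$. For the scheme, put
$$
M_rf(x)=\E[f(x+rb(x)+\sigma(x)W_r)],\qquad K=e^{-h\lambda}M_h,\qquad R=K-I-h\cL.
$$
Let $K^*$ be the adjoint of $K$ in $\mathbb{L}_2(\R^d)$. Set $q=2d$, let $q'\le2$ be
its conjugate exponent, and define
$$
\|\rho\|_+=\big\|e^{|\cdot|}(|\rho|+|\nabla\rho|)\big\|_{q'},\qquad
\|v\|_{\cL}=\|v\|_{C^2}+\|\cL v\|_{\BL}.
$$
Note that $\|\rho\|_1\le C\|\rho\|_+$ and $\|f\rho\|_+\le\|f\|_{\BL}\|\rho\|_+$.

We use three published results, valid for bounded Lipschitz coefficients with $a$
uniformly elliptic. Their constants depend only on $d$, the horizon, the ellipticity
constant and the $\BL$-norms of the coefficients.
\begin{itemize}
\item[(R1)] \cite[Chapter IV, Theorem 5.1 and Sections 11--14]{lsu}. For bounded
continuous $f$, the equation $\partial_sP_sf=\cL P_sf$ holds classically for $s>0$.
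For $0<s\le t$ one has $\|P_s1\|_{C^2}\le C$, and the kernel $\Gamma_s$ of $P_s$
satisfies $|\partial_x^\alpha\Gamma_s(x,y)|\le Cs^{-|\alpha|/2}\phi_{Cs}(y-x)$ for
$|\alpha|\le2$.
\item[(R2)] \cite[Theorem 9.19, and Theorem 9.11 applied to $\nabla v$]{gt}. If
$v\in C^2$ and $\|v\|_{\cL}<\infty$, then $\|v\|_{W^{3,q}(B)}\le C\|v\|_{\cL}$ for
every unit ball $B$.
\item[(R3)] \cite[Theorem 2.1]{lm}. On a bounded horizon, the density of the Euler
scheme after $k\ge1$ steps of size $h$ is at most $C(kh)^{-d/2}$.
\end{itemize}
For $\|f\|_{\BL}\le1$ and $0<s\le t$, (R1) implies
\begin{equation}\label{eq:P}
\|P_sf\|_{\BL}+s^{1/2}\|P_sf\|_{C^2}+s\|\cL P_sf\|_{\BL}
+s^{3/2}\|\cL P_sf\|_{C^2}\le C.
\end{equation}
For the first two terms, integrate $f(y)=f(x)+\{f(y)-f(x)\}$ against
$\partial_x^\alpha\Gamma_s(x,y)$. For the last two, use
$\cL P_sf=P_{s/2}\cL P_{s/2}f$.

Finally, for $0<r\le1$ the Gaussian kernel $m_r(x,y)$ of $M_r$ satisfies
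$m_r(x,y)\ge c\phi_{cr}(y-x)$ and, almost everywhere,
\begin{equation}\label{eq:m}
m_r+r^{-1/2}|m_r(x,y)-m_r(y,x)|+r^{1/2}|\nabla_ym_r|+|(\nabla_x+\nabla_y)m_r|
\le C\phi_{Cr}(y-x).
\end{equation}
To check this, let $\psi(\zeta;\mu,\Sigma)$ be the Gaussian density and
$\zeta=(y-x)/\sqrt r$. Then
$$
m_r(x,y)=r^{-d/2}\psi(\zeta;\sqrt r\,b(x),a(x)),\qquad
m_r(y,x)=r^{-d/2}\psi(\zeta;-\sqrt r\,b(y),a(y)).
$$
For bounded $\mu$ and $cI\le\Sigma\le CI$, the function $\psi$ and its first
derivatives in all arguments are bounded by $Ce^{-c|\zeta|^2}$. The two sets of
parameters differ by at most $C\sqrt r(1+|\zeta|)$, and $\nabla_x+\nabla_y$ acts only
on the parameters.

\subsection{Technical Results}

\begin{lem}\label{lem:local}
Let $0<r\le1$, and let $\rho,f$ belong to conjugate Lebesgue spaces. Then
\begin{equation}\label{eq:form}
|\langle\rho,(M_r-I)f\rangle|\le C\int\phi_{Cr}(z)
\big\langle|D_z\rho|+\sqrt r\,|\rho|,\,|D_zf|\big\rangle dz.
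\end{equation}
For bounded $f\in W^{1,q}_{\mathrm{loc}}$ and for $v\in C^2$, with $B$ ranging over
unit balls,
\begin{gather}
|\langle\rho,(M_r-I)f\rangle|\le Cr\|\rho\|_+\sup_B\|\nabla f\|_{\mathbb{L}_q(B)},
\label{eq:form2}\\
\|(K-I)v\|+\|Rv\|\le Ch\|v\|_{C^2},\qquad
|\langle\rho,Rv\rangle|\le Ch^2\|\rho\|_+\|v\|_{\cL}.\label{eq:R}
\end{gather}
\end{lem}

\begin{proof}
Exchanging $x$ and $y$ gives
$$
2\langle\rho,(M_r-I)f\rangle=\iint\{\rho(x)m_r(x,y)-\rho(y)m_r(y,x)\}
\{f(y)-f(x)\}\,dx\,dy,
$$
so \eqref{eq:m} implies \eqref{eq:form}. H\"older's inequality then gives
\eqref{eq:form2}, because
$$
\|e^{|\cdot|}D_z\rho\|_{q'}\le|z|e^{|z|}\|\rho\|_+,\qquad
\|e^{-|\cdot|}D_zf\|_q\le C|z|\sup_B\|\nabla f\|_{\mathbb{L}_q(B)}.
$$
By It\^o's formula, $M_hv-v=\sum_\alpha c_\alpha\int_0^hM_r\partial^\alpha v\,dr$.
This proves the first part of \eqref{eq:R} and shows that, in supremum norm,
$$
Rv=\sum_\alpha c_\alpha\int_0^h(M_r-I)\partial^\alpha v\,dr
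+\mathcal{O}(h^2\|v\|_{C^2}).
$$
Apply \eqref{eq:form2} to $c_\alpha\rho$ and $\partial^\alpha v$, and use (R2).
\end{proof}

In the next two lemmas $h\in(0,1]$ is arbitrary. The constants depend on the
coefficients only through their $\BL$-norms and the ellipticity constant.

\begin{lem}\label{lem:smooth}
There is a constant $\Lambda>0$, independent of $\lambda$, such that if
$\lambda\ge\Lambda$ then, for $n\ge1$ and $\|f\|_2\le1$,
$$
\|(K^*-I)K^{*n}f\|_2\le C/n,\qquad \|K^{*n}f\|_{W^{1,2}}\le C(nh)^{-1/2}.
$$
\end{lem}

\begin{proof}
Put $[f]^2=h\|f\|_2^2+\int\phi_h(z)\|D_zf\|_2^2dz$. By Plancherel's theorem,
replacing $\phi_h$ by $\phi_{ch}$ or $\phi_{Ch}$ changes the integral by at most a
constant factor. We have
$$
\|M_hf\|_2^2=\|f\|_2^2+\langle1,(M_h-I)f^2\rangle
-\frac12\iiint m_h(x,y)m_h(x,y')\{f(y)-f(y')\}^2dx\,dy\,dy'.
$$
The middle term is at most $C\sqrt h\|f\|_2[f]$, by \eqref{eq:form}. The triple
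integral is at least $c([f]^2-h\|f\|_2^2)$, by the lower bound on $m_h$. Young's
inequality gives $\|M_hf\|_2^2\le(1+2\Lambda h)\|f\|_2^2-c[f]^2$ for some $\Lambda$.
Hence, for $\lambda\ge\Lambda$ and all $f,\rho\in\mathbb{L}_2$,
\begin{equation}\label{eq:energy}
c[f]^2\le\|f\|_2^2-\|Kf\|_2^2,\qquad |\langle\rho,(K-I)f\rangle|\le C[\rho][f],
\end{equation}
the second bound coming from \eqref{eq:form} and $|e^{-h\lambda}-1|\le Ch$.

Let $\|f\|_2\le1$, $f_j=K^jf$ and $z_j=(K-I)f_j$, so that $z_{j+1}=Kz_j$. By
\eqref{eq:energy}, $\|z_j\|_2$ is non-increasing and
$$
\sum_{j\ge0}[f_j]^2\le C,\qquad \sum_{j\ge k}[z_j]^2\le C\|z_k\|_2^2,\qquad
\|z_j\|_2^2\le C[z_j][f_j].
$$
Sum the last bound over $k\le j\le n$, where $k=\lceil n/2\rceil$, and use the
Cauchy--Schwarz inequality. This gives $(n\|z_n\|_2)^2\le Ck\|z_k\|_2$. For any
$n_0$, the number $S=\max_{n\le n_0}n\|z_n\|_2$ therefore satisfies $S^2\le CS$. So
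$(K-I)K^n$ has operator norm at most $C/n$, and so does its adjoint.

For $\rho=K^{*n}f$ it follows that
$$
c[\rho]^2\le\|\rho\|_2^2-\|K\rho\|_2^2\le2\langle(I-K^*)\rho,\rho\rangle\le C/n,
$$
while $[f]\le C$. The kernel $\kappa(x,y)=e^{-h\lambda(x)}m_h(x,y)$ of $K$ satisfies
$\int\nabla_x\kappa\,dx=0$. Thus, for any $\rho\in\mathbb{L}_2$,
$$
\nabla K^*\rho(y)=\int\{\rho(x)-\rho(y)\}\nabla_y\kappa\,dx
+\rho(y)\int(\nabla_x+\nabla_y)\kappa\,dx.
$$
By \eqref{eq:m}, $\|K^*\rho\|_{W^{1,2}}\le Ch^{-1/2}[\rho]$. Take
$\rho=K^{*(n-1)}f$.
\end{proof}

Let $\rho_k$ be the density of $K^k(0,\cdot)$, so that
$K^kf(0)=\langle\rho_k,f\rangle$ and $\rho_{k+1}=K^*\rho_k$.

\begin{lem}\label{lem:dens}
For any $\lambda\in\BL$, of arbitrary sign, and $1\le k\le t/h$,
$$
\|\rho_k\|_++k\|\rho_{k+1}-\rho_k\|_+\le C(kh)^{-3/4}.
$$
\end{lem}

\begin{proof}
Let $\rho$ denote either $\rho_k$ or $k(\rho_{k+1}-\rho_k)$, and suppose first that
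$kh=1$. We claim that $\|\rho\|_{W^{1,2}}\le C$. Adding a constant $\lambda_0$ to
$\lambda$ multiplies $\rho_j$ by $e^{-\lambda_0jh}$, which does not affect the claim,
so assume $\lambda\ge\Lambda$. If $k\ge3$, write $k=k_1+k_2+k_3$ with each
$k_i\ge k/5$. Then $\|\rho_{k_1}\|_2^2\le\|\rho_{k_1}\|\le C$ by (R3), and Lemma
\ref{lem:smooth} applies to
$$
\rho_k=K^{*(k_2+k_3)}\rho_{k_1},\qquad
\rho_{k+1}-\rho_k=K^{*k_3}(K^*-I)K^{*k_2}\rho_{k_1}.
$$
If $k\le2$, then $h\ge1/2$, the function $\rho_1$ is Gaussian, and Lemma
\ref{lem:smooth} bounds $\rho_2$ and $\rho_3$. The claim follows.

For $\theta\in\R^d$, the kernel $e^{\theta\cdot(y-x)}\kappa(x,y)$ is that of $K$ with
$b$ replaced by $b+a\theta$ and $\lambda$ by
$\lambda-\theta\cdot b-\theta^*a\theta/2$. So the claim also holds for
$e^{\theta\cdot y}\rho(y)$, with a constant depending on $\theta$. Take $\theta$ to
be large positive and negative multiples of the coordinate vectors and use H\"older's
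inequality. Since $q'\le2$, we obtain
\begin{equation}\label{eq:tilt}
\big\|e^{\sqrt t|\cdot|}(|\rho|+|\nabla\rho|)\big\|_{q'}\le C.
\end{equation}

For general $s=kh\le t$, divide the state by $\sqrt s$. The result is a scheme with
step $1/k$ and coefficients $\sqrt s\,b(\sqrt s\,\cdot)$, $\sigma(\sqrt s\,\cdot)$
and $s\lambda(\sqrt s\,\cdot)$, whose bounds are uniform in $s$. It satisfies
\eqref{eq:tilt}. Undoing the scaling costs a factor
$s^{-d/(2q)}(1+s^{-1/2})\le Cs^{-3/4}$.
\end{proof}

We now return to the original, positive $\lambda$.

\begin{lem}\label{lem:global}
Given $\tau>0$ there is a constant $C$ such that
$\|K^nf-P_{nh}f\|\le Ch\|f\|_{\BL}$ whenever $n\ge4$ and $\tau\le nh\le t$.
\end{lem}

\begin{proof}
Let $\|f\|_{\BL}\le1$. By translation it suffices to evaluate at $0$. Put
$u_j=P_{jh}f$ and $v_j=h^{-1}\int_{jh}^{(j+1)h}P_sf\,ds$. Then
$u_{j+1}-u_j=h\cL v_j$, so that, with $k=n-1-j$,
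$$
K^nf-P_{nh}f=\sum_{j=0}^{n-1}K^k(Ku_j-u_{j+1})
=\sum_{j=0}^{n-1}K^k\big\{Rv_j+(K-I)(u_j-v_j)\big\}.
$$
Since $\cL\int_0^sP_rf\,dr=P_sf-f$, the estimate \eqref{eq:P} gives, for $0\le j<n$,
\begin{equation}\label{eq:v}
\Big\|\sum_{i\le j}v_i\Big\|_{\cL}\le\frac Ch,\qquad
\|v_j\|_{\cL}\le\frac{C}{(j+1)h}.
\end{equation}
Also $\|u_j-v_j\|\le\int_{jh}^{(j+1)h}\|\cL P_sf\|ds$, and the same holds in the
$C^2$-norm.

Suppose $j\ge n/2$. Then $\|v_j\|_{\cL}\le C$ and $\|u_j-v_j\|_{C^2}\le Ch$. By
\eqref{eq:R} and Lemma \ref{lem:dens}, the summand at $0$ is bounded by $Ch$ if
$k=0$, and by $Ch^2(kh)^{-3/4}$ otherwise. These terms total at most $Ch$.

Suppose $j<n/2$. Then $k\ge n/4$, and Lemma \ref{lem:dens} gives
$\|\rho_n\|_+\le C$, $\|\rho_{k+1}-\rho_k\|_+\le Ch$ and
$\|\rho_k-\rho_n\|_+\le C(j+1)h$. These terms add up to
$$
\Big\langle\rho_n,R\sum_{j<n/2}v_j\Big\rangle
+\sum_{j<n/2}\langle\rho_k-\rho_n,Rv_j\rangle
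+\sum_{j<n/2}\langle\rho_{k+1}-\rho_k,u_j-v_j\rangle.
$$
By \eqref{eq:R}, \eqref{eq:v} and \eqref{eq:P}, the three parts are bounded by $Ch$,
$Cnh^2$ and $Ch\int_0^ts^{-1/2}ds$ respectively. Each is at most $Ch$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
The denominators are bounded below by (D3). It is therefore enough to show
$|\gamma_t^l(\varphi)-\gamma_t(\varphi)|\le Ch$ for $\|\varphi\|_{\BL}\le1$. The
right and left Riemann sums on $[0,t]$ differ by at most $\overline ch$, so we use
the left one.

Let $t_1<\dots<t_\nu=t$ be the event times in $(0,t]$ together with $t$, and put
$t_0=0$, $\tau_i=t_i-t_{i-1}$. Let $\chi_i\in\BL$ collect the factors ($g\lambda$,
$\varphi$, or both) evaluated at $t_i$. We may assume $h\le\min_i\tau_i/8$, the bound
being trivial otherwise. Write $t_i=(k_i-1+\theta_i)h$ with $k_i\in\N$ and
$\theta_i\in(0,1]$. Put $k_0=0$ and $n_i=k_i-k_{i-1}-1$, so that
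$\tau_i-2h\le n_ih\le\tau_i$. The Euler step that contains $t_i$ acts by
$$
S_if(x)=e^{-h\lambda(x)}\E[\chi_i(x+\theta_i\xi)f(x+\xi)],\qquad
\xi=hb(x)+\sigma(x)W_h.
$$
Viewing $\chi_i$ as a multiplication operator, the Markov property gives
$$
\gamma_t^l(\varphi)=(K^{n_1}S_1)\cdots(K^{n_\nu}S_\nu)1(x_*),\qquad
\gamma_t(\varphi)=(P_{\tau_1}\chi_1)\cdots(P_{\tau_\nu}\chi_\nu)1(x_*).
$$
The factors in the first product are bounded in supremum norm, and those in the
second are bounded on $\BL$ by \eqref{eq:P}. After telescoping and dropping the index
$i$, it remains to bound, for $\|f\|_{\BL}\le1$,
$$
K^nSf-P_\tau(\chi f)=K^n(Sf-\chi f)+(K^n-P_{nh})(\chi f)+(P_{nh}-P_\tau)(\chi f).
$$
The last two terms are $\mathcal{O}(h)$ in supremum norm, by Lemma \ref{lem:global}
and \eqref{eq:P}. For the first, the product of the increments of $\chi$ and $f$ is
$\mathcal{O}(|\xi|^2)$. Moreover, $\theta\xi$ has the law of an Euler increment of
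step $\theta^2h$, up to a shift of size $\mathcal{O}(h)$. Hence, in supremum norm,
$$
Sf-\chi f=f\,(M_{\theta^2h}-I)\chi+\chi\,(M_h-I)f+\mathcal{O}(h).
$$
Applying \eqref{eq:form2} with $f\rho_n$ and $\chi\rho_n$, and then Lemma
\ref{lem:dens}, gives $|K^n(Sf-\chi f)(0)|\le Ch$. By translation this holds at every
point, which completes the proof.
\end{proof}

\end{document}
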